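# Exponentially smaller extended formulations for convex envelopes with rational polyhedral or quadratic slices of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Ballerstein and Michaels described the convex envelope of a function $f(x,y)$ that is component-wise concave in $n$ variables $x$ and convex in $y$. Their extended formulation has at least $2^n$ inequalities. We show that this number can be reduced exponentially when the number of $y$-variables is fixed. Suppose that at each vertex $v$ of the $x$-box the convex envelope of $f(v,\cdot)$ is polyhedral, with at most $p$ vertices whose coordinates are $B$-bit rationals. These vertices may depend arbitrarily on $v$. Then the convex envelope of $f$ has an exact linear formulation with $CB^C(p2^n)^{1-\kappa}$ inequalities, where $C$ and $\kappa>0$ depend only on the number of $y$-variables. If $y$ is unrestricted and every $f(v,\cdot)$ is a strictly convex quadratic with $B$-bit data, then $CB^C2^{(1-\kappa)n}$ linear inequalities and one small linear matrix inequality suffice. For general Lipschitz functions we obtain an approximate formulation. The constant $\kappa$ is very small, and the results are asymptotic.

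**Keywords** Convex envelope · Edge-concave functions · Extended formulation · Extension complexity · Simultaneous convexification

## 1 Introduction

The convex envelope $\operatorname{vex}[f]$ is the strongest convex relaxation of a function $f$ on a given domain. It is often easier to describe with additional variables, and one then wants to know how large such a description has to be.

We consider continuous functions
$$f:[l^x,u^x]\times[l^y,u^y]\subseteq\mathbf R^{n}\times\mathbf R^{n_y}\to\mathbf R$$
that are concave in each single $x$-variable. For a vertex $v$ of $[l^x,u^x]$, we call $f(v,\cdot)$ a *slice* of $f$. Ballerstein and Michaels [2] treated two classes.

**Class 1:** $n_y\le1$, and each slice is convex or concave.

**Class 2:** $n_y$ is arbitrary, and each slice is convex.

Their Theorems 4 and 5 describe $\operatorname{vex}[f]$ through the Reformulation–Linearization-Technique (RLT) of Sherali and Adams [15]. The description has $2^n(n_y+1)$ variables, at least $2^n$ linear inequalities, and one nonlinear inequality with a term for every slice.

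Smaller formulations are known under structural assumptions. These include submodularity [10], bounded treewidth or acyclicity [3,5], and sparsity of a quadratic objective [6,9]. Much less is known without such structure. Averkov, Kaibel and Weltge [1] showed that every 0/1-polytope in $\mathbf R^n$, $n\ge4$, has a formulation with $9\cdot2^n/n$ inequalities. Hrubeš and Talebanfard [7] asked whether an exponential saving is possible for these polytopes. Rothvoß [13] proved that $2^{(1/2-o(1))n}$ inequalities may be necessary. In low dimension, polynomial savings over the number of vertices were obtained for polygons by Shitov [16] and for random polytopes by Kwan, Sauermann and Zhao [11].

The goal of this paper is an exponential saving for $n_y\ge1$, with no relation assumed between different slices. For fixed $n_y$ we prove the following.

- If the envelope of every slice is polyhedral with at most $p$ vertices, all with $B$-bit rational coordinates, then $\operatorname{vex}[f]$ has an exact linear formulation with $CB^C(p2^n)^{1-\kappa}$ inequalities (Theorem 2).
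- If $y$ ranges over all of $\mathbf R^{n_y}$ and the slices are strictly convex quadratics with $B$-bit data, then there is an exact formulation with $CB^C2^{(1-\kappa)n}$ linear inequalities and a single nonlinear term (Theorem 3).
- If the slices are only bounded and Lipschitz, then there is a linear relaxation with error $\varepsilon$ and $C\log^C(1/\varepsilon)\,(2^n\varepsilon^{-n_y})^{1-\kappa}$ inequalities, after normalization (Corollary 1).

The first two bounds are exponentially smaller than $2^n$ whenever $p$ and $B$ are $2^{o(n)}$. All three follow from Theorem 1, which convexifies any fixed number of rational-valued functions on $\{0,1\}^n$ simultaneously. For a single 0/1-valued function, that theorem also answers the question of [7]. Our applications need several functions, because the breakpoints or the curvature of a slice change with $v$.

The proof uses the factorization method of Yannakakis [19]. The idea of letting many vertices share one variable, with the slack of the inactive ones absorbing the error, comes from Shitov [16] and was developed in [11]. The packing step in Lemma 5 is a form of Ruzsa's covering argument and is modelled on work on subset sums [8,12]. Lemma 6 is standard geometric sampling [4,18].

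The paper is organized as follows. Section 2 proves Theorem 1. Section 3 derives the formulations for convex envelopes and compares them with those of [2]. Two auxiliary lemmas are in the Appendix.

## 2 Simultaneous convexification on the vertices of a box

The *size* of a linear extended formulation is its number of inequalities. A rational number is *$B$-bit* if its numerator and denominator have absolute value at most $2^B$. Put $V=\{0,1\}^n$ and $N=2^n$.

**Theorem 1** *For every $d\ge1$ there are constants $\kappa>0$ and $C$ with the following property. For all $n,B\ge1$ and every $\Phi:V\to\mathbf Q^d$ with $B$-bit entries, the polytope*
$$Q_\Phi=\operatorname{conv}\{(v,\Phi(v))\mid v\in V\}$$
*has an extended formulation of size at most $CB^C2^{(1-\kappa)n}$.*

The polytope $Q_\Phi$ is described by equations and one inequality per facet, all of polynomial encoding length [14, Thm. 10.2]. Each inequality gives a *slack function*
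$$s(v)=c\cdot\Phi(v)+a\cdot v+b\ge0,\qquad v\in V. \tag{1}$$
Let $\mathcal S$ be the family of these functions. Then $|\mathcal S|\le2^{n(n+d)}$, and all their nonzero values lie in $[2^{-S},2^S]$ for an integer $S$ polynomial in $n$ and $B$.

A *dictionary* on a finite set is a finite set of nonnegative functions on it. Functions on a subset are extended by zero. Suppose that $\mathcal S\subseteq\operatorname{cone}\mathcal D$, say $s=\sum_{\varphi\in\mathcal D}\lambda_{s\varphi}\varphi$ with $\lambda\ge0$. Introduce variables $z_\varphi\ge0$ and require the slack of the inequality for $s$ to equal $\sum_\varphi\lambda_{s\varphi}z_\varphi$. This implies every facet inequality, and the vertex $(v,\Phi(v))$ lifts by $z_\varphi=\varphi(v)$. With the equations of $Q_\Phi$, we obtain a formulation of size $|\mathcal D|$ [19]. It therefore suffices to find a small dictionary.

All ground sets below have at most $2^n$ elements. The *density* of a subset is its relative size. The notation $O^*(\cdot)$ hides a polynomial in $n$ and $S$, which may depend on $d$ and on parameters declared to be constants. We replace $S$ by $O(S+n)$ when convenient.

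### 2.1 Sharing variables between vertices

Let $\mathcal D$ be a dictionary on $X$ and let $\tau>0$. A function $g$ on $X$ is *$\tau$-small* over $\mathcal D$ if $\tau+g$ and $\tau-g$ belong to $\operatorname{cone}\mathcal D$. A function $s$ *splits at level $\tau$* over $\mathcal D$ if
$$s=h+g,\qquad h\in\operatorname{cone}\mathcal D,\qquad g\ge0,\qquad g\text{ is }\tau\text{-small}.$$
Both properties are preserved when $\tau$ increases, when everything is restricted to a subset, and when disjoint ground sets and their dictionaries are united. Moreover,
$$\text{if }s-\tau\text{ splits at level }\tau,\text{ then }s\in\operatorname{cone}\mathcal D. \tag{2}$$

In this subsection $G\ge2$, and $T$ is an integer with $G^T\ge2^{n+1}$.

**Lemma 1** *Let $\mathcal Z$ be a family of subsets of $X$ of density at most $G^{-2}$. There is a dictionary $\mathcal C$ of size $O(T(1+\log|\mathcal Z|)(1+|X|/G))$ with the following property. For each $Z\in\mathcal Z$ and each dictionary $\mathcal D$ on $Z$, there is a dictionary $\mathcal D'$ of size at most $|\mathcal D|+1$ such that*
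$$g\mathbf 1_Z+T\tau\mathbf 1_{X\setminus Z}\in\operatorname{cone}(\mathcal C\cup\mathcal D')$$
*whenever $g\ge0$ is $\tau$-small over $\mathcal D$.*

*Proof* Apply Lemma 7 of the Appendix with one batch $\{(z,Z\setminus\{z\})\mid z\in Z\}$ for each $Z$. Let $\mathcal C$ consist of the indicators of all parts of the resulting partitions.

For a given $Z$, each $z\in Z$ has a part $\Gamma(z)$ with $\Gamma(z)\cap Z=\{z\}$, and these parts come from $T$ partitions. Thus a point $x\notin Z$ lies in $t(x)\le T$ of them. The function in the statement equals
$$\sum_{z\in Z}g(z)\mathbf 1_{\Gamma(z)}+\sum_{z\in Z}(\tau-g(z))\mathbf 1_{\Gamma(z)\setminus\{z\}}+\tau(T-t)\mathbf 1_{X\setminus Z}.$$
Let $\mathcal D'$ consist of $(T-t)\mathbf 1_{X\setminus Z}$ and the functions $\sum_z\varphi(z)\mathbf 1_{\Gamma(z)\setminus\{z\}}$ for $\varphi\in\mathcal D$. □

Suppose that $s$ splits at level $\tau$ on $Z$, and that $s-(T+1)\tau$ splits at level $\tau$ on $X\setminus Z$. By (2) and Lemma 1, $s$ lies in the cone of the two splitting dictionaries together with $\mathcal C\cup\mathcal D'$. We call this step *sharing on $Z$*. The same $\mathcal C$ serves all $Z\in\mathcal Z$.

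We also need a version in which the exceptional set is not taken from a short list. Write $V=U\times\Omega$ with $|\Omega|\ge G$. A *configuration* consists of the following data:

- a partition of $U$ into classes $A$, which defines *lines* $\ell=A\times\{x\}$;
- a dictionary $\mathcal D_\ell$ on every line;
- sets $Z,O\subseteq V$ such that, for each $(u,x)\in O$, the set $\{x'\mid(u,x')\in Z\}$ has density at most $G^{-2}/2$ in $\Omega$.

A union $\Lambda$ of lines is *scarce* if, for each class $A$, it contains at most a fraction $G^{-2}/2$ of the lines $A\times\{x\}$.

**Lemma 2** *Let $T$ be a constant. Suppose that $2^{O^*(1)}$ pairs of a configuration and a scarce set $\Lambda$ are given. There are a common dictionary of size $O^*(N/G)$ and, for each configuration, a dictionary of size $O^*(\sum_\ell(|\mathcal D_\ell|+1))$ with the following property. For each given pair, the cone of these two dictionaries contains*
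$$g\mathbf 1_{O\cap\Lambda}+T\tau\mathbf 1_{V\setminus(\Lambda\cup Z)}$$
*whenever $g\ge0$ is $\tau$-small over $\mathcal D_\ell$ on every line $\ell\subseteq\Lambda$.*

*Proof* For each $(u,x)\in O\cap\Lambda$ form the request $(x,\{x'\ne x\mid(u,x')\in\Lambda\cup Z\})$. This gives one batch per pair, and we apply Lemma 7 on $\Omega$. The common dictionary consists of the indicators of the sets $\{u\}\times\Gamma$, where $\Gamma$ is a part of one of the resulting partitions.

Fix a pair and a tuple $(\pi_1,\dots,\pi_T)$ serving its batch. Let $O_t$ be the set of points of $O\cap\Lambda$ whose request is first served by $\pi_t$. It suffices to represent $g\mathbf 1_{O_t}+\tau\mathbf 1_{V\setminus(\Lambda\cup Z)}$ on each set $A\times\Gamma$ with $\Gamma\in\pi_t$.

If $A\times\Gamma$ does not contain exactly one line of $\Lambda$, it misses $O_t$. The functions $\mathbf 1_{\ell\setminus Z}$ then suffice.

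Otherwise let $\ell=A\times\{x\}$ be that line. Put $A'=\{u\in A\mid(u,x)\in O_t\}$ and $\Gamma'=\Gamma\setminus\{x\}$. The function to be represented is
$$\sum_{u\in A'}g(u,x)\mathbf 1_{\{u\}\times\Gamma}+\sum_{u\in A'}(\tau-g(u,x))\mathbf 1_{\{u\}\times\Gamma'}+\tau\mathbf 1_{((A\setminus A')\times\Gamma')\setminus Z}.$$
For fixed $A'$, the last two terms lie in the cone of $|\mathcal D_\ell|+1$ functions, as in Lemma 1.

Given the configuration, the tuple, $t$ and $\ell$, the set $A'$ depends on $\Lambda$ only through $T$ bits. These bits say, for each $\pi_{t'}$, whether the part containing $x$ contains another $x'$ with $A\times\{x'\}\subseteq\Lambda$. So there are at most $2^T$ choices of $A'$, and the size bound follows. □

### 2.2 Families of bounded dimension

The next lemma splits functions that are close to a space of bounded dimension. It is the step that allows $d>1$.

**Lemma 3** *For each $j\ge0$ there is $\gamma_j\ge1$ with the following property. Let $X$ be partitioned into a set $\mathcal R$ of rows. Let $L$ be an affine space of functions on $X$ of dimension at most $j$, let $\mathcal A$ be a finite set of functions, and let $\mathcal E$ be a dictionary. Let $\tau>0$, and let $K$ be a constant positive integer. Consider a finite family of nonnegative functions*
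$$s=\sigma+\alpha+\beta+e,$$
*where*

- *$\sigma\in L$ and $|\sigma|\le2^S\tau$;*
- *$\alpha\in\mathcal A$, $\beta$ is constant on each row, and $|\alpha+\beta|\le K\tau$;*
- *$e$ is $\tau$-small over $\mathcal E$.*

*Then for every $H\ge2$, all these functions split at level $4\cdot3^j\tau$ over one dictionary of size*
$$O^*\big(|X|/H+H^{\gamma_j}(|\mathcal R|+|\mathcal A|+|\mathcal E|)\big).$$

*Proof* We may assume $H\le|X|$, since otherwise the point indicators suffice. We use induction on $j$.

Let $j=0$. Obtain $F\ge0$ from $\sigma+\alpha$ by subtracting its minimum on each row. Then $s=F+\beta'+e$, where $\beta'$ is constant on rows. Evaluating at a zero of $F$ shows $\beta'\ge-\tau$. Put
$$h=(F-2\tau)^++(\beta'-\tau)^+,\qquad g=\min\{F,2\tau\}+\min\{\beta',\tau\}+e.$$
If $F\ge2\tau$ or $\beta'\ge\tau$, then $g\ge0$ because $|e|\le\tau$. Otherwise $g=s\ge0$. Take $\mathcal E$, the row indicators, and for each $\alpha$ the three functions $(F-2\tau)^+$ and $2\tau\pm\min\{F,2\tau\}$. Over this dictionary $s=h+g$ is a splitting at level $4\tau$.

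Now let $j\ge1$ and $C_j=4\cdot3^j$. Let $\omega(x)$ be the largest difference between two values $\sigma(x)$ occurring in the family. Divide $X$ into the set $\{\omega\le\tau\}$ and the $O(S)$ sets $\{2^{i-1}\tau<\omega\le2^i\tau\}$, $i\ge1$. We treat each nonempty such set $Y$ separately.

*Lowering the dimension.* Let $o\in Y$ satisfy $\omega(o)>0$ and $\omega\le2\omega(o)$ on $Y$. A suitably scaled difference $\varphi$ of two functions $\sigma$ then has $\varphi(o)=1$ and $|\varphi|\le2$ on $Y$. Fix $\tau'\ge\tau$ and $\lambda\in\mathbf R$, and consider the members with $|\sigma(o)-\lambda|\le\tau'$. For them put
$$\sigma'=\sigma-(\sigma(o)-\lambda)\varphi,\qquad e'=e+(\sigma(o)-\lambda)\varphi.$$
The functions $\sigma'$ lie in $\{\sigma'\in L\mid\sigma'(o)=\lambda\}$, which has dimension at most $j-1$. The functions $e'$ are $3\tau'$-small over $\mathcal E\cup\{2+\varphi,2-\varphi\}$. By induction, these members split at level $C_j\tau'$ on any fixed subset of $Y$. This remains true after subtracting a fixed constant $O(n\tau')$, for those members that stay nonnegative on the subset.

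*The set $\{\omega\le\tau\}$.* If $\omega$ vanishes on it, use the case $j=0$. Otherwise lower the dimension with $o$ a maximizer of $\omega$, with $\tau'=\tau$, and with $\lambda$ one of the values $\sigma(o)$.

*The other sets.* Here every point is an admissible $o$. Apply Lemma 6 in dimension $j+1$, with one part and $\varepsilon=1/(3H^2)$. It gives $O^*(H^{8(j+1)^2})$ pairs $(o,Z)$ in which $Z$ has density at most $H^{-2}$ in $Y$. For each member, one pair satisfies $\sigma\ge\sigma(o)$ on $Y\setminus Z$.

Put $T=n+1$ and $Q=2(K+1+(T+1)C_j)$. Let $\tau'$ be the least of $\tau,2\tau,4\tau,\dots$ with $\sigma(o)\le Q\tau'$. Since $s\ge0$, we have $\sigma(o)\ge-(K+1)\tau$. So $\sigma(o)$ is within $\tau'$ of some $\lambda\in\{-Q\tau',\dots,-\tau',0,\tau',\dots,Q\tau'\}$. Sort the members by $(o,Z,\tau',\lambda)$. This gives $O^*(H^{8(j+1)^2})$ subfamilies.

If $\tau'=\tau$, lowering the dimension gives the required splitting. Otherwise $\sigma(o)>Q\tau'/2$, and hence
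$$s\ge\sigma(o)-(K+1)\tau\ge(T+1)C_j\tau'\quad\text{on }Y\setminus Z.$$
Lower the dimension on $Z$ for $s$, and on $Y\setminus Z$ for $s-(T+1)C_j\tau'$. Sharing on $Z$ with $G=H$ then puts $s\mathbf 1_Y$ in the cone. After adding $\mathbf 1_Y$ to the dictionary, this is a splitting with $g=0$ at every level.

In all inductive calls use $H^{8(j+1)^2+1}$ in place of $H$. The terms proportional to $|Y|$, including the one from Lemma 1, sum to $O^*(|X|/H)$. The other terms have the stated form, with $\gamma_j$ depending only on $j$. □

**Lemma 4** *Consider a finite family of nonnegative functions on $X$ that lies in a linear space of dimension at most $j$ and has all nonzero values in $[2^{-S},2^S]$. After enlarging $\gamma_j$, the family lies in the cone of a dictionary of size $O^*(|X|/H+H^{\gamma_j})$, for every $H\ge2$.*

*Proof* The case $j=0$ is trivial. Delete the points at which all members vanish, and assume $H\le|X|$ as before. Lemma 6 gives $O^*(H^{8j^2})$ pairs $(o,Z)$ with $Z$ of density at most $H^{-2}$. Each member $s$ satisfies $s\ge s(o)$ outside $Z$ for one of them.

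Fix a pair. The members with $s(o)=0$ span a space of smaller dimension, so induction applies to them. The other members are at least $2^{-S}$ outside $Z$. For these, put $T=n+1$, apply Lemma 3 with $\alpha=\beta=e=0$ so that the splitting level is $2^{-S}/(T+1)$, and share on $Z$ with $G=H$. Use $H^{8j^2+1}$ in place of $H$ in the induction and in Lemma 3. □

### 2.3 Inequalities that are almost tight at many vertices

Let $J$ be a set of $k$ coordinates. A *sketch* on $J$ is a partition of $\{0,1\}^J$ into classes together with a map $R:\{0,1\}^J\to\mathbf R^d$. It *$\theta$-fits* the function (1) if
$$e_J(u)=a_J\cdot u+c\cdot R(u)$$
varies by at most $\theta$ on each class.

**Lemma 5** *Let $M=2^j\ge\max\{32,4d^2+1\}$ be a constant. Let $\Phi$ be any map from a cube of dimension at most $n$ to $\mathbf R^d$, and let $J$ be a set of $k$ of its coordinates. There is a list of $O^*(2^{3k/M})$ sketches on $J$, each with at most $M^42^{3k/M}$ classes, with the following property. If $s\ge0$ has the form (1), $\theta\ge0$, and $\{s\le\theta\}$ has density at least $2^{-k/M^3}$, then some sketch in the list $2M^3\theta$-fits $s$.*

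*Proof* Write the points of the cube as $(u,w)$ with $u\in\{0,1\}^J$. We first find a large set on which $s$ is small.

For $z\in\{0,\dots,M^2\}^k$, call $u$ *admissible* if $z-u\in\{0,\dots,M^2-1\}^k$. Binary expansion then gives a unique representation
$$z=u+\sum_{i=0}^{2j-1}2^iu_i,\qquad u_i\in\{0,1\}^k.$$
Call $u$ *good* for $(w,z)$ if $s(\cdot,w)\le\theta$ at $u$ and at all $u_i$.

Let $\delta_w$ be the density of $\{u\mid s(u,w)\le\theta\}$. Counting tuples $(u,u_0,\dots,u_{2j-1})$ shows that the average over $z$ of the density of good points in $\{0,1\}^k$ is $\delta_w^{2j+1}(1+M^{-2})^{-k}$. Now average over $w$, using Jensen's inequality and $2j+1\le M/2$. The result is at least $2\nu$, where $\nu=2^{-2k/M^2-1}$. Hence at least a fraction $\nu$ of the pairs $(w,z)$ have at least $\nu2^k$ good points.

The sets $\{s\le\theta\}$ are cut out by halfspaces in dimension at most $n+d$, so there are $2^{O(n^2)}$ of them. By random choice and a union bound, some list of $O(n^2/\nu)$ pairs contains such a pair for every one of these sets that has the required density.

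For a listed pair with at least $\nu2^k$ admissible points, apply Lemma 6 to the admissible points, with $\varepsilon=\nu/4$ and
$$\Psi(u)=\Phi(u,w)+\sum_i2^i\Phi(u_i,w).$$
The function $c\cdot\Psi(u)$ differs from $s(u,w)+\sum_i2^is(u_i,w)$ by a constant. Suppose the pair has at least $\nu2^k$ good points, and take the record $(o,E,Z)$ for $c$. Some good point lies outside $Z$. Every point of $E$ has $c\cdot\Psi$ at most as large as that point has. As $s\ge0$,
$$s(u,w)\le M^2\theta\quad(u\in E),\qquad|E|\ge\tfrac14\nu^22^k. \tag{3}$$
In total there are $O^*(\nu^{-1-4d^2})\le O^*(2^{3k/M})$ pairs $(w,E)$.

We construct one sketch from each. Let
$$P=\Big\{\sum_{i=0}^{j-1}2^iu_i\ \Big|\ u_i\in E\Big\}\subseteq\{0,\dots,M-1\}^k.$$
Binary expansion gives $|P|=|E|^j$. Choose a maximal set of centres $\bar u\in\{0,1\}^k$ whose translates $\bar u+P$ are disjoint. The translates lie in $\{0,\dots,M\}^k$, so the number of centres is at most
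$$(1+1/M)^k(\nu^2/4)^{-j}\le M^42^{3k/M}.$$

By maximality, every $u$ satisfies $u+\xi=\bar u+\xi'$ for some centre $\bar u$ and some $\xi,\xi'\in P$. Fix such a choice and put $u$ in the class of $\bar u$. For $\xi=\sum_i2^iu_i\in P$ write $\tilde\Phi(\xi)=\sum_i2^i\Phi(u_i,w)$ and $\tilde s(\xi)=\sum_i2^is(u_i,w)$. Define $R(u)=\tilde\Phi(\xi')-\tilde\Phi(\xi)$. Then
$$a_J\cdot u+c\cdot R(u)=a_J\cdot\bar u+\tilde s(\xi')-\tilde s(\xi).$$
By (3), $0\le\tilde s\le M^3\theta$ on $P$. This proves the claim. □

### 2.4 Proof of Theorem 1

**Parameters.** Put $q=4d^2$, $m=4q$, $\gamma=\gamma_{d+1}$ and $C_0=4\cdot3^{d+1}$. Divide the coordinates into $2m$ blocks of size $k=n/(2m)$, and let $H=2^{k/(2\gamma+2)}$.

Choose a constant $M_1$ allowed in Lemma 5 so large that $r=2^{12n/M_1}$ satisfies
$$r^{3q+2}\le H. \tag{4}$$
Then choose a constant $M=2^j$ sufficiently large in terms of $d$ and $M_1$. Put
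$$\delta_1=2^{-k/M_1^3},\qquad\delta_2=2^{-4n/M},\qquad G=2^{k/(4M^3)},\qquad T=16mM^3.$$
We have $G^T=2^{2n}$, and for large $M$ also $\delta_1\le\delta_2$ and $G\le r^{1/8}$.

We may assume that $n$ is large and divisible by $2mM$. To arrange this, add a bounded number of coordinates on which $\Phi$ does not depend, and project them out at the end. We construct a dictionary of size $O^*(N/G)$. This proves the theorem for every $\kappa<1/(8mM^3)$.

**Systems, boxes and lines.** A *system* consists of one sketch on each block. It $\theta'$-fits $s$ if all its sketches do. A *box* is a product of classes, one from each block. For $1\le i\le m$, let $J_i$ be the union of blocks $2i-1$ and $2i$. An *$i$-line* is a product of classes from these two blocks, with all other coordinates fixed. For each $i$, every box is a union of $i$-lines.

With $\Psi(v)=\Phi(v)-\sum_JR_J(v_J)$, where $J$ runs over the blocks, we have
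$$s(v)=c\cdot\Psi(v)+\sum_Je_J(v_J)+b. \tag{5}$$
Lemma 5 with parameter $M_1$ supplies $O^*(r^{1/4})$ systems. Every system used below has $O(r^{1/4})$ boxes.

We use the following consequence of Lemma 3. Fix a system, a number $\theta'\ge2^{-O(S)}$, a set $Z\subseteq V$, and a constant $\lambda\ge0$. Put $\tau=2mC_0\theta'$.

> (∗) There are dictionaries of total size $O^*(N/H)$ such that every $s\in\mathcal S$ that is $\theta'$-fitted by the system splits at level $\tau$ on each line, and on $D\cap Z$ for each box $D$. Moreover, $s-\lambda\tau$ splits at level $\tau$ on $D\setminus Z$ whenever it is nonnegative there.

Indeed, on a line or a box we can shift each $e_J$ in (5) to have values in $[0,\theta']$. Their sum is $2m\theta'$-small over the $O(2^k)$ indicators of the sets $\{v_J=u\}$. The remaining part of $s$ lies in a fixed space of dimension at most $d+1$ that contains the constants. Apply Lemma 3 with $\alpha=\beta=0$. There are $O(r^{1/4}2^{n-2k})$ lines and boxes, so the total size is
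$$O^*\big(N/H+H^\gamma r^{1/4}2^{n-k}\big)=O^*(N/H),$$
because $H^{\gamma+1}=2^{k/2}$ and $r^{1/4}\le2^{k/2}$.

**Three cases.** Consider the $O(S)$ scales $2^i$ with $-S-10j-1\le i\le S$. For $s\in\mathcal S$, let $\theta$ be the least scale for which $\{s\le\theta\}$ has density at least $\delta_1$. One of the following holds.

1. The set $\{s=0\}$ has density greater than $\delta_2$.
2. The set $\{s\le M^{10}\theta\}$ has density greater than $\delta_2$, and $\{s\le\theta/2\}$ has density less than $\delta_1$.
3. The set $\{s\le M^{10}\theta\}$ has density at most $\delta_2$.

If 3 fails, then 2 holds unless $\theta$ is the smallest scale. In that event $M^{10}\theta<2^{-S}$, so 1 holds. We treat each scale and each case separately.

**Case 1.** By Lemma 5, one of $O^*(r^{1/4})$ systems $0$-fits $s$. By (5), on each box $s$ then lies in a fixed space of dimension at most $d+1$. Lemma 4 gives a dictionary of total size
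$$O^*\big(r^{1/4}(N/H+r^{1/4}H^\gamma)\big)\le O^*(N/G).$$

**Case 2.** Here we use two small sets of coordinates in place of the blocks. Let $M_2$ be the least power of two with $M_2\ge j^2$. Take disjoint coordinate sets of sizes
$$k_1=4M_2^3n/M,\qquad k_2=14jk_1.$$
Note that $k_1+k_2=O(j^7n/M)$. Let $U$ be the cube on their union, and write $V=U\times\Omega$.

Since $\delta_2=2^{-k_1/M_2^3}$, Lemma 5 with parameter $M_2$ applies to both sets. It gives sketches that $\theta'$-fit $s$, where $\theta'=2M_2^3M^{10}\theta$. There are $O^*(2^{45k_1/j})$ pairs of sketches, each with $O(2^{45k_1/j})$ pairs of classes.

Put $\tau=\theta/(2T+2)$, $\tau_0=\tau/C_0$ and $K=2\theta'/\tau_0$. Then $K$ is a constant integer, and $K+1\le M^{14}$ for large $M$. On a line $\ell=A_1\times A_2\times\{x\}$ we have, as in (5),
$$s=\sigma+e_1(u_1)+e_2(u_2),\qquad0\le e_1,e_2\le\theta',$$
with $\sigma$ in a fixed space of dimension at most $d+1$.

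The functions $e_1$ that occur lie in a space of dimension at most $k_1+d+1$. Let $\mathcal A$ be a maximal $\tau_0$-separated set of them in the supremum norm. Comparing volumes gives $|\mathcal A|\le(K+1)^{k_1+d+1}=O(2^{k_2})$. Write $e_1=\alpha+e$ with $\alpha\in\mathcal A$ and $|e|\le\tau_0$.

Apply Lemma 3 with $\tau_0$ and $\beta=e_2$. The rows are the sets on which $u_2$ is fixed, and $\mathcal E$ consists of the indicators of the sets on which $u_1$ is fixed. With $H_1=2^{k_1/(2\gamma+2)}$ we obtain a dictionary $\mathcal D_\ell$ of size $O^*(|\ell|/H_1+H_1^\gamma2^{k_2})$. Over it $s$ splits at level $\tau$, and so does $s-(T+1)\tau$ whenever it is nonnegative on $\ell$. Summed over all lines and all pairs of sketches, these size bounds amount to
$$O^*\big(2^{90k_1/j}N/H_1\big)\le O^*\big(N/\sqrt{H_1}\big)\le O^*(N/G)$$
for large $M$.

Let $I$ be the set of $x\in\Omega$ with $s(u,x)\le\theta/2$ for some $u$. Its density is at most $2^{k_1+k_2}\delta_1\le G^{-2}/2$, again for large $M$. Thus $\Lambda=U\times I$ is scarce. On $\Lambda$ write $s=h+g$ line by line. Then
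$$s=h\mathbf 1_\Lambda+\big(g\mathbf 1_\Lambda+T\tau\mathbf 1_{V\setminus\Lambda}\big)+(s-T\tau)\mathbf 1_{V\setminus\Lambda}.$$
Lemma 2, with $Z=\emptyset$ and $O=V$, represents the middle term. Outside $\Lambda$ we have $s>(T+1)\tau$, so (2) represents the last term. The total size is $O^*(N/G)$.

**Case 3.** Lemma 5 with parameter $M_1$ gives a system that $\theta_1$-fits $s$, where $\theta_1=2M_1^3\theta$. Put $\tau_1=2mC_0\theta_1$.

Apply Lemma 6 to $\Psi$ and the partition into boxes, with $\varepsilon=1/(3r)$. There are $O^*(r^{2q})$ records per system. Take the record for $c$ and put $Z=\bigcup_DZ_D$. This set has density at most $1/r$ in every box. By (5),
$$s\ge s(o_D)-\tau_1\quad\text{on }D\setminus Z. \tag{6}$$

Call a box $D$ *low* if $s(o_D)\le(mT+2)\tau_1$, and let $\Lambda$ be the union of the low boxes. Call an index $i$ *crowded* if $\Lambda$ is not scarce as a union of $i$-lines.

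**Case 3a: at most one index is crowded.** Choose $i_0$ such that no $i\ne i_0$ is crowded. Call $u\in\{0,1\}^{J_i}$ *popular* if $Z$ has density greater than $G^{-2}/2$ in $\{v\mid v_{J_i}=u\}$. At most a fraction $2G^2/r\le2r^{-3/4}$ of these points are popular.

Let $Y$ be the set of $v$ for which $v_{J_i}$ is popular for all $i\ne i_0$. The sets $J_i$ are disjoint, so $Y$ has density $O(r^{-3(m-1)/4})$. The set $Y$ depends only on the system, the record and $i_0$, and there are $O^*(r^{2q+1/4})$ such triples. Since $m=4q$, all sets $Y$ together contain $O^*(r^{1-q}N)\le O^*(N/G)$ points. Put their point indicators in the dictionary.

Partition $V\setminus Y$ into sets $O_i$, $i\ne i_0$, according to the first such $i$ for which $v_{J_i}$ is not popular. By (∗), $s=h_i+g_i$ splits at level $\tau_1$ on the $i$-lines. We have
$$\begin{aligned}
s={}&s\mathbf 1_{Y\cap\Lambda}+\sum_{i\ne i_0}h_i\mathbf 1_{O_i\cap\Lambda}+\sum_{i\ne i_0}\big(g_i\mathbf 1_{O_i\cap\Lambda}+T\tau_1\mathbf 1_{V\setminus(\Lambda\cup Z)}\big)\\
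&+\sum_{D\text{ not low}}\big(s\mathbf 1_D-(m-1)T\tau_1\mathbf 1_{D\setminus Z}\big).
\end{aligned}$$
The point indicators represent the first term. The line dictionaries restricted to $O_i$ represent the second. Lemma 2 represents the third.

For the fourth term, (6) gives $s\ge(mT+1)\tau_1$ on $D\setminus Z$. Use (∗) with $\lambda=mT+1$, and share on $Z_D$ inside $D$, with $\sqrt r$ in place of $G$ and the same $T$. The dictionaries $\mathcal C$ of Lemma 1 depend only on the system and the box. Their total size is
$$O^*\big(r^{1/4}(N/\sqrt r+r^{1/4})\big)\le O^*(N/G).$$
The common dictionaries of Lemma 2 have size $O^*(N/G)$. All remaining functions number $O^*(r^{2q+1/4}N/H)$, which is $O^*(N/G)$ by (4).

**Case 3b: at least two indices are crowded.** We construct a new system with far fewer boxes.

Let $i$ be crowded, and let $\Omega$ be the cube on the coordinates outside $J_i$. For some product $A$ of two classes, the lines $A\times\{x\}$ lie in low boxes for a set of $x\in\Omega$ of density greater than $G^{-2}/2\ge2^{-k/M^3}$. Let $D(x)$ be the box containing $A\times\{x\}$, and fix $\bar u\in A$. Define
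$$\hat s(x)=c\cdot\Psi(o_{D(x)})+\sum_Je_J\big((\bar u,x)_J\big)+b+2m\theta_1.$$
By (5),
$$s(o_{D(x)})\le\hat s(x)\le s(o_{D(x)})+4m\theta_1.$$
So $\hat s\ge0$, and $\hat s(x)\le(mT+3)\tau_1$ whenever $D(x)$ is low. The function $\hat s$ has the form (1) on $\Omega$, with the same $c$ and the same $a_J$, for the map
$$\hat\Phi(x)=\Psi(o_{D(x)})+\sum_{J\not\subseteq J_i}R_J(x_J).$$
This map depends only on the system, the record, $i$ and $A$.

Apply Lemma 5 with parameter $M$ to $\hat\Phi$. On every block outside $J_i$ it gives a sketch that $\theta_2$-fits $s$, where $\theta_2=2M^3(mT+3)\tau_1$. A second crowded index supplies such sketches on the two blocks inside $J_i$. The new system has $O(2^{3n/M})$ boxes. Put $\tau_2=2mC_0\theta_2$. Then $(T+3)\tau_2/\theta$ is at most $M^9$ times a constant depending on $d$ and $M_1$. Hence $(T+3)\tau_2\le M^{10}\theta$ for large $M$.

Apply Lemma 6 to the new system, with $\varepsilon=1/(6G^2)$, and take the record for $c$. Suppose a new box $D$ has $s(o_D)\le(T+2)\tau_2$. Then $s\le M^{10}\theta$ on $E_D$ by (5). The assumption of Case 3 therefore gives $|D|\le6G^2\delta_2N$.

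Let $Z'$ be the union of all sets $Z_D$ of the new record and of all new boxes with at most $6G^2\delta_2N$ points. For large $n$ its density is at most
$$\tfrac12G^{-2}+O\big(2^{3n/M}G^2\delta_2\big)\le G^{-2}.$$
Outside $Z'$ we have $s\ge(T+1)\tau_2$. Use (∗) for the new system with $\lambda=T+1$, and share on $Z'$ inside $V$.

The new system and $Z'$ are determined by the following choices.

| Choice | Number of possibilities |
|---|---|
| First system | $O^*(r^{1/4})$ |
| First record | $O^*(r^{2q})$ |
| Two pairs $(i,A)$ | $O(r^{1/2})$ |
| New system | $O^*(r^{1/4})$ |
| New record | $O^*(r^q)$ |

The dictionary $\mathcal C$ of Lemma 1 is common to all choices. By (4), the total size is
$$O^*\big(N/G+r^{3q+1}N/H\big)=O^*(N/G).$$
This completes the proof of Theorem 1. □

## 3 Extended formulations for the convex envelope

After an affine change of variables, the $x$-box is $[0,1]^n$. Using concavity in one $x$-variable at a time gives the well-known identity (cf. [2,17])
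$$\operatorname{conv}(\operatorname{epi}f)=\operatorname{conv}\bigcup_{v\in V}\big(\{v\}\times\operatorname{epi}f(v,\cdot)\big). \tag{7}$$
For continuous $f$ on a box, this set is the epigraph of $\operatorname{vex}[f]$.

### 3.1 Polyhedral slices

**Theorem 2** *For every $n_y$ there are $\kappa>0$ and $C$ with the following property. Let $f$ be continuous on a box and component-wise concave in $x$. Suppose that the convex envelope of each slice has a polyhedral epigraph with at most $p$ vertices, all with $B$-bit rational coordinates. Then the epigraph of $\operatorname{vex}[f]$ has a linear extended formulation of size at most*
$$CB^C(p\,2^n)^{1-\kappa}.$$

*Proof* Put $t=\lceil\log_2p\rceil$. For each $v$, list the vertices $(y,\mu)$ for the slice at $v$ as $\Phi(v,w)$, $w\in\{0,1\}^t$, with repetitions allowed. Apply Theorem 1 to $\Phi:\{0,1\}^{n+t}\to\mathbf Q^{n_y+1}$.

By (7), the epigraph of $\operatorname{vex}[f]$ arises from $Q_\Phi$ by projecting out $w$ and adding the upward ray. The ray costs one inequality, and $2^t\le2p$. □

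The theorem covers the functions of Classes 1 and 2 whose convex slices are piecewise linear, provided the data are rational as stated. A concave slice in Class 1 need not be piecewise linear, since its envelope is a secant.

*Example 1* Let $\chi_v(x)=\prod_{v_i=1}x_i\prod_{v_i=0}(1-x_i)$. On $[0,1]^n\times[0,1]$ consider
$$f(x,y)=\sum_{v\in V}\chi_v(x)\big(g_v+h_v|y-t_v|\big),$$
where $g_v$, $h_v$ and $t_v\in[0,1]$ are arbitrary rationals with polynomially many bits. This function belongs to Class 1, and its $2^n$ breakpoints may all be different. Theorem 4 of [2] uses $2^{n+1}$ linear inequalities in addition to its nonlinear one. Theorem 2 applies with $p=3$ and gives $O(2^{(1-\kappa')n})$ inequalities for an absolute constant $\kappa'>0$.

*Remark 1* Any fixed number of the monomials $\prod_{i\in J}x_i$ and $y_k\prod_{i\in J}x_i$ used in [2] can be convexified together with $f$. They are affine in each $x_i$ and in $y$, so it suffices to append their values to $\Phi$. The constants then depend also on the number of monomials.

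### 3.2 Nonlinear slices

For quadratic slices with unrestricted $y$, a single nonlinear term can replace the $2^n$ perspective terms.

**Theorem 3** *For every $n_y$ there are $\kappa>0$ and $C$ with the following property. Let $f:[0,1]^n\times\mathbf R^{n_y}\to\mathbf R$ be component-wise concave in $x$, with slices*
$$f(v,y)=(y-b_v)^\top A_v(y-b_v)+g_v,$$
*where $A_v$ is symmetric positive definite and $A_v,b_v,g_v$ have $B$-bit rational entries. Put $Q=\operatorname{conv}\{(v,A_v^{-1},b_v,g_v)\mid v\in V\}$. Then $\mu\ge\operatorname{vex}[f](x,y)$ if and only if there are $W,b,g$ with*
$$(x,W,b,g)\in Q,\qquad\mu\ge g+(y-b)^\top W^{-1}(y-b). \tag{8}$$
*The polytope $Q$ has an extended formulation of size at most $CB^C2^{(1-\kappa)n}$. On $Q$, the last condition is a linear matrix inequality of order $n_y+1$.*

*Proof* Fix convex weights $\lambda_v$ with $\sum_v\lambda_vv=x$. Let $W$, $b$ and $g$ be the corresponding averages of $A_v^{-1}$, $b_v$ and $g_v$. The convex problem
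$$\min\Big\{\sum_v\lambda_vf(v,y^v)\ \Big|\ \sum_v\lambda_vy^v=y\Big\}$$
is solved by $y^v=b_v+A_v^{-1}W^{-1}(y-b)$, because these points are feasible and all slices have the same gradient at them. Its value is the right-hand side of the inequality in (8).

By (7), the projection of (8) is therefore $\operatorname{conv}(\operatorname{epi}f)$. It is closed, since $Q$ is compact and $W$ is positive definite on $Q$. The entries of $A_v^{-1}$ have $O(B)$ bits, so Theorem 1 applies with $d=n_y^2+n_y+1$. The last assertion follows by taking a Schur complement. □

For general slices on a box we obtain only an approximation.

**Corollary 1** *Fix $n_y$. Let $f$ be continuous on $[0,1]^n\times[0,1]^{n_y}$ and component-wise concave in $x$. Suppose that each slice has values in $[-1,1]$ and is $1$-Lipschitz in the maximum norm. For $0<\varepsilon\le1/2$ there is a polyhedral convex function $\psi$ with $\operatorname{vex}[f]-\varepsilon\le\psi\le\operatorname{vex}[f]$ whose epigraph has an extended formulation of size at most*
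$$C\big(\log_2(1/\varepsilon)\big)^C\,(2^n\varepsilon^{-n_y})^{1-\kappa}.$$
*Here $C$ and $\kappa>0$ depend only on $n_y$.*

*Proof* Let $K=\lceil2/\varepsilon\rceil$. For each $v$ and each $y\in\{0,1/K,\dots,1\}^{n_y}$, round $f(v,y)-1/K$ down to a multiple of $1/K$. Let $\psi$ be the lower convex hull of these values.

Each value is at least $f(v,y)-\varepsilon$, which gives the lower bound. Every $y$ is a convex combination of the corners of its grid cell, and the assigned values at those corners are at most $f(v,y)$. Together with (7), this gives the upper bound. The size bound follows as in Theorem 2, with $p=(K+1)^{n_y}$ and $B=O(\log K)$. □

### 3.3 Comparison with the RLT formulations

For fixed $n_y$, rational polyhedral slices, and $p,B=2^{o(n)}$, Theorem 2 describes the same envelope as Theorems 4 and 5 of [2] with exponentially fewer inequalities. It assumes no sparsity, submodularity or product form.

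There are limits to this saving. Every 0/1-polytope is a face of some $Q_\Phi$ with $\Phi$ taking values in $\{0,1\}$, so [13] shows that $\kappa\le1/2$ in Theorem 1. There are also polytopes with at most $N$ vertices and dimension $N^{o(1)}$ that need formulations of size $N^{1-o(1)}$ [11, Thm. 1.4]. They are projections of polytopes $Q_\Phi$, so no exponential saving holds for all $\Phi$ in unrestricted dimension.

The formulations of [2] keep several advantages. They are in closed form, they are exact for arbitrary convex slices on a box, and they need no assumption on encoding length. They also give the simultaneous hull with all multilinear monomials, which requires $2^n$ inequalities by its dimension alone. Our construction inspects all slices, and its constant $\kappa$ is far too small for computation. We leave open whether the dependence on $B$ can be removed from Theorem 2, and whether Theorem 3 has an exact analogue with bounds on $y$.

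## Appendix

The first lemma locates a low quantile of a linear function, using a short list that does not depend on the function.

**Lemma 6** *Let $j\ge1$ be a constant, let $\Psi:X\to\mathbf R^j$, and let $X$ be partitioned into $\rho$ nonempty parts $D$. Let $0<\varepsilon\le1/4$. There is a list of $O^*((\rho/\varepsilon)^{4j^2})$ records, each specifying for every $D$ a point $o_D\in D$ and sets $E_D,Z_D\subseteq D$ with*
$$|E_D|\ge\varepsilon|D|,\qquad|Z_D|\le3\varepsilon|D|.$$
*For every $c\in\mathbf R^j$, some record satisfies, for all $D$,*
$$c\cdot\Psi\le c\cdot\Psi(o_D)\ \text{ on }E_D,\qquad c\cdot\Psi\ge c\cdot\Psi(o_D)\ \text{ on }D\setminus Z_D.$$

*Proof* Intersections of at most $j$ closed halfspaces cut out $2^{O(n)}$ subsets of $D$. By Hoeffding's inequality and a union bound, there is a sequence of $t=O(n/\varepsilon^2)$ points of $D$ in which each of these subsets has frequency within $\varepsilon$ of its density. Fix such a sample for each $D$.

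Consider the arrangement in $\mathbf R^j$ formed by the coordinate hyperplanes and the hyperplanes $c\cdot(\Psi(x)-\Psi(x'))=0$, for $x,x'$ in the same sample with $\Psi(x)\ne\Psi(x')$. It has $h=O(\rho t^2)$ hyperplanes and at most $2h^{j-1}$ rays. The smallest closed face containing $c$ is a pointed cone. Hence $c$ is a positive combination of at most $j$ of its rays, with fixed generators $c_i$.

Sort each sample by $c\cdot\Psi$, breaking ties by position. This order is determined by the $c_i$, and each $c_i\cdot\Psi$ is nondecreasing along it. Let $o_D$ be entry number $\lceil2\varepsilon t\rceil$, and put
$$\begin{aligned}
E_D&=\{x\in D\mid c_i\cdot\Psi(x)\le c_i\cdot\Psi(o_D)\text{ for all }i\},\\
D\setminus Z_D&=\{x\in D\mid c_i\cdot\Psi(x)\ge c_i\cdot\Psi(o_D)\text{ for all }i\}.
\end{aligned}$$
The required inequalities for $c$ follow. In the sample, $E_D$ has frequency at least $2\varepsilon$ and $Z_D$ has frequency at most $2\varepsilon$, which gives the size bounds. The record is determined by the rays, so there are at most $(2h^{j-1}+1)^j$ records. □

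For the second lemma let $\Omega$ be a nonempty finite set, let $G\ge2$, and let $G^T\ge2^{n+1}$. A *request* is a pair $(x,W)$ with $x\in\Omega$, $W\subseteq\Omega\setminus\{x\}$ and $|W|\le|\Omega|/G^2$. A partition of $\Omega$ *serves* it if the part containing $x$ misses $W$. A *batch* is a set of at most $2^n$ requests. A tuple of partitions serves a batch if each request is served by some member of the tuple.

**Lemma 7** *For any $R\ge1$ batches there are $\lfloor\log_2R\rfloor+1$ tuples of $T$ partitions, each partition with at most $\lceil|\Omega|/G\rceil$ parts, such that every batch is served by one of the tuples.*

*Proof* Assign the elements independently and uniformly to $\lceil|\Omega|/G\rceil$ parts. A given request is not served with probability at most $|W|G/|\Omega|\le1/G$. So $T$ independent partitions fail on a given batch with probability at most $2^nG^{-T}\le1/2$. With $\lfloor\log_2R\rfloor+1$ independent tuples, the expected number of unserved batches is less than one. □
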